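# Universal annealing: one fixed schedule simulates small-space algorithms on sparse integer cost functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study annealing schedules in which every move and every temperature is fixed before the cost function is seen. The Metropolis rule accepts or rejects each move, and nothing is observed or stored outside the configuration. We show that such schedules are universal for bounded-degree cost functions of $n$ Boolean parameters with polynomially bounded integer weights. A single schedule, flipping at most three parameters per move, visits a configuration as good as the one guaranteed by any deterministic algorithm, and is slower only by a factor $2^{O(\log^3 n)}$. The algorithm's work space must be at most a small constant fraction of the number of parameters on which the cost depends, and its guarantee must survive negation of parameters.

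In particular, on such cost functions a fixed schedule that knows the separators attains the $2^{O(\sqrt n)}$ planar bound of nested annealing. Two lower bounds show that restrictions of this kind are needed. If moves are small and local, the worst case for planar graphs is $2^{\Theta(n)}$. If moves and weights are both unrestricted, it is $2^{\Theta(n^{2/3})}$.

## 1. Introduction

### 1.1. Annealing and structure

Simulated annealing (SA) [13] perturbs a configuration, keeps the perturbation if the cost does not rise, and otherwise keeps it with a probability set by a temperature. The procedure needs no understanding of the cost function, and a physical system can carry it out. The same simplicity seems to prevent it from using structure that an ordinary algorithm would exploit.

Rajasekaran and Reif [19] challenged this view. Their *nested annealing* divides the parameters into zones along a separator tree and gives each zone its own temperature and pace. For separators of size $s(n)$ they state a convergence time of $2^{O(s(n))}$, where convergence means that an optimum has been visited. They also maintain that the method applies to physical systems, on which a recursive program cannot be imposed.

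### 1.2. Two kinds of control

A supervisor who reads costs and writes them down can run any algorithm. The recursion behind the bound of [19] is of this kind, since it compares the optimized costs of different settings of a separator.

The physical claim is more demanding if the supervisor only decides, in advance, which parameters are perturbed and at what temperature. There is then nowhere to record the best value of a subproblem, and no way to make a later move depend on an earlier outcome. We ask whether the separator bound survives under this second kind of control. More generally, which algorithms can such a process imitate?

### 1.3. Earlier work

Positive results on annealing usually concern particular problems, such as matchings [20] and spanning trees [23, 7], or follow from local stationarity [16]. Superpolynomial lower bounds are known for matchings [20], cliques [12] and independent sets [6]. Some bounds in [6] allow any sequence of temperatures. In all these works the moves are proposed at random, whereas we let the schedule name them.

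The closest precedents come from black-box complexity. Doerr and Winzen [8] and Doerr and Lengler [9] store information inside the current search point, an idea we also use. Their algorithms read that point and compute the next move from it. Our schedules read nothing, so the acceptance rule has to do the computing, with a cost function chosen by an adversary. Algorithmic cooling [21] also computes on the spins being cooled, but is given its logic gates. Abbe and Sandon [1] prove a universality theorem of a similar flavor for stochastic gradient descent on a network that they design.

### 1.4. Universal annealing

Our main result, Theorem 3.1, gives one schedule that competes with all small-space deterministic algorithms on bounded-degree integer cost functions. Its starting point is simple. Take three non-interacting parameters whose flips cost about the same. A joint flip at temperature zero is accepted exactly when at least two of them are in their more expensive state. This is a majority gate, and every such cost function that depends on enough parameters contains many of them.

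From these gates we build a small processor inside the configuration. The processor measures the cost function, uses other parameters as a tape, runs the algorithm, and writes the answer in place.

One consequence is the bound of [19] for fixed schedules. Another is that a strong lower bound against such schedules would separate LOGSPACE from NP. For planar graphs of bounded degree, known to the schedule, we obtain the following picture.

| Moves | Weights | Worst-case number of moves |
|---|---|---|
| bounded size, within one component | polynomial integers | $2^{\Theta(n)}$ (Theorem 5.1) |
| three parameters, anywhere | polynomial integers | $2^{O(\sqrt n)}$ (Corollary 4.1) |
| unrestricted | unrestricted | $2^{\Theta(n^{2/3})}$ (Theorem 5.2) |

Our schedules alternate between heating and cooling, and they visit a good configuration without necessarily staying there. They describe the power of the model and are not meant as practical heuristics.

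### 1.5. Some definitions and notations

A cost function $C:\{0,1\}^n\to\mathbb R$ is to be minimized. We identify sets of parameters with their indicator vectors and write
$$C=\sum_S\hat C(S)\chi_S,\qquad \chi_S(x)=(-1)^{\sum_{v\in S}x_v}.$$
A *clause* is a nonempty $S$ with $\hat C(S)\ne0$. A parameter is *active* if it lies in a clause. In the graph $G_C$ two parameters are adjacent if they share a clause, and $N[v]$ consists of $v$ and its neighbors. We say that $C$ is *on* $G$ if $G_C\subseteq G$. All graphs have degree at most a constant $d$, on which hidden constants may depend.

Put $\Delta_S(x)=C(x\oplus S)-C(x)$. For a single parameter,
$$\Delta_v(x)=-2\sum_{S\ni v}\hat C(S)\chi_S(x).\tag{1}$$
The function $C$ has *weight* $W$ if it is integer valued and $|\Delta_v(x)|\le W$ for all $v,x$. Let $L=\lceil\log_2(2nW)\rceil$. The *table* of $C$ lists $\hat C(S)$ for $1\le|S|\le d+1$. By (1), each entry has $O(L)$ bits. The *shift* of $C$ by $z$ is $C_z(x)=C(z\oplus x)$, so that $\hat C_z(S)=\chi_S(z)\hat C(S)$.

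A *move* is a nonempty set $S$ together with a temperature $T\in[0,\infty]$. It replaces $x$ by $x\oplus S$ with probability 1 if $\Delta_S(x)\le0$, and with probability $e^{-\Delta_S(x)/T}$ otherwise. A *cold* move has $T=0$. A *hot* move has $T=\infty$ and is always accepted. A *schedule* is a sequence of moves. It may be random, but it is drawn in advance, independently of $C$ and of the process.

An *algorithm* is a deterministic Turing machine with a read-only input, a binary work tape and a write-only output. Its input is a table and a *hint* $\alpha$ of at most $n^2$ bits, possibly empty. It *achieves $\gamma$ on $C$ in time $t$ and space $m\ge1$* if, for every $z$, on the table of $C_z$ it halts within these bounds and prints some $y$ with $C_z(y)\le\gamma$. All shifts are included because a move does not reveal which value of a parameter is called 0.

For $0<\sigma<1$, a graph is *$\sigma$-separable* if each of its subgraphs, with $k$ vertices say, can be split into two non-adjacent parts of size at most $2k/3$ by deleting $O(k^\sigma)$ vertices. Planar graphs are $\frac12$-separable [15].

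### 1.6. Organization of this paper

Section 2 builds the processor. Section 3 presents the universal schedule and proves the main theorem. Applications are in Section 4 and lower bounds in Section 5. Section 6 treats moves of two parameters and the heat-bath rule.

## 2. Details of the processor

In this section $C$ has weight $W$ and more than $L^3$ active parameters, and $L$ is sufficiently large.

### 2.1. Registers and gates

Call $|\Delta_v(x)|$ the *gap* of $v$. It depends only on the values of the neighbors of $v$.

**Lemma 2.1.** *Let $K=O(L)$. There are an integer $H\in[1,W]$, a set $R$ of $K$ pairwise non-adjacent parameters, and a set $F$ of $O(L^2)$ parameters containing $R$ and its neighbors, such that:*

*(a) under some assignment to $F\setminus R$, all gaps in $R$ lie in $(3H/4,H]$, and one of them equals $H$;*

*(b) $|\Delta_v(x)|\le H$ for all $v\notin F$ and all $x$.*

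**Proof.** Sort the active parameters by decreasing $h(v)=\max_x|\Delta_v(x)|$, which lies in $[1,W]$. Cut the list into blocks of length $(d^2+1)K$. The value of $h$ cannot fall by a factor $3/4$ within each of the first $1+\lceil\log_{4/3}W\rceil$ blocks. So one of these blocks has all its values in $(3H/4,H]$, where $H$ is its first value.

Beginning with its first member, choose greedily $K$ members of this block at pairwise distance at least 3. Their closed neighborhoods are disjoint, so all their gaps can be maximized at once. Let $F$ consist of these neighborhoods and all earlier blocks. □

Fix the assignment in (a). The members of $R$ are called *registers*, and one of gap $H$ is the *driver*. A register *holds 1* when it is in its more expensive state, and *holds 0* otherwise. If a move consists of registers and at most one parameter outside $F$, its change in cost is the sum of the separate changes.

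**Lemma 2.2.** *Any map $\{0,1\}^k\to\{0,1\}^k$ can be applied to $k$ registers, using $k+O(1)$ further registers, by a fixed sequence of $2^{O(k)}$ hot and cold moves of size at most three.*

**Proof.** A cold move on one register resets it to 0, and a hot move negates it. Any two gaps together exceed any third. Hence a cold move on three registers negates all three if at least two hold 1, and otherwise does nothing.

This move takes $(a,1,0)$ to $(0,\bar a,a)$, so after a negation we have two copies of $a$. Applied to $(a,b,0)$, it leaves $a\wedge b$ in the third register. With copying, negation and conjunction, evaluate each output bit from its disjunctive normal form, and then copy the outputs back. □

### 2.2. Reading and writing

**Lemma 2.3.** *For each $v\notin F$ there are fixed sequences of $2^{O(L)}$ moves of size at most three, using $O(L)$ registers, with the following effects.*

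*(a) Flip $v$ if and only if a given register holds 1.*

*(b) Write $\Delta_v(x)$ into the registers, with error probability at most $2^{-n^2}$, leaving all parameters outside $R$ unchanged.*

**Proof.** Let $a$ be the driver.

(a) Let $\xi$ be the control bit. Reset $a$ and make the cold move $\{a,v\}$. Now $a$ holds a bit $f$ telling whether $v$ was flipped. In either case $\Delta_v>-H$ afterwards: acceptance means that $\Delta_v$ was $-H$ and has become $H$.

Put $f\oplus\xi$ into $a$ and make the cold move $\{a,v\}$ again. Since $-H<\Delta_v\le H$, it is accepted exactly when $a$ holds 1. The two moves together flip $v$ exactly when $\xi=1$.

(b) Reset $a$ and make the move $\{a,v\}$ at temperature $2W$. It is accepted with probability
$$e^{-(H+\Delta_v)/(2W)},\qquad 0\le H+\Delta_v\le2W,$$
and $a$ records the outcome. Add this bit to a counter, and use it in (a) to restore $v$. Distinct integers $\Delta_v$ give probabilities at least $1/(2eW)$ apart. By Hoeffding's inequality, $O(W^2n^2)$ repetitions identify $\Delta_v$ with the stated error. Counting and decoding are maps on $O(L)$ bits, to which Lemma 2.2 applies. □

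A *controller* is a deterministic automaton with $O(L)$ bits of state. In one step it may choose, according to its state, a parameter $v\notin F$, and either flip $v$ or read $\Delta_v$.

**Lemma 2.4.** *With $K=O(L)$ registers, one step of a controller is simulated by a fixed sequence of $2^{O(L)}$ moves, with error probability at most $n2^{-n^2}$.*

**Proof.** Keep the state in registers and go through all $v\notin F$. For each, read $\Delta_v$ and retain the result if the state asks for it. Then flip $v$ under the control of the bit "the state asks to flip $v$". After the last $v$, apply the transition function. □

We call this sequence a *round*.

## 3. Universal annealing

### 3.1. The algorithm

The schedule does not know where the registers are, so it guesses. As in Levin's universal search [14], it also guesses the program. Let $F'$ consist of $F$ and its neighbors. An *advice string* specifies:

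1. the sets $R,F,F'$, the driver and $H$;
2. the members of $F$ to be flipped to reach the assignment of Lemma 2.1;
3. the clauses contained in $F'$ and their coefficients in $C_x$, where $x$ is the configuration after these flips, with all registers holding 0;
4. a program of at most $L$ bits and a seed of $2L$ bits.

Since $|F'|=O(L^2)$ and each parameter lies in at most $2^d$ clauses, the advice has $O(L^3)$ bits. A string is *well formed* if it respects these formats and size bounds. Together with the hint, it determines the controller of Lemma 3.2 below. Let $c$ be a large constant.

```
schedule UAnneal(n, W, hint);
for i := 1, 2, 3, ... do                          (* phase i *)
  repeat 2^(c L^3) times                          (* one trial *)
  begin
    flip a uniformly random set of parameters by single hot moves;
    draw a uniformly random advice string;
    if it is well formed then
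    begin
      make the advised flips in F by single hot moves;
      reset the registers;
      perform 2^i rounds of the advised controller;
      run through all assignments to F' by single hot moves
    end
  end;
```

All decisions in this program concern its own random bits. None concerns the cost function or the configuration. Every move has size at most three and temperature $0$, $2W$ or $\infty$.

**Theorem 3.1.** *For every $d$ there is a constant $\kappa$ with the following property. Let $C$ have degree at most $d$, weight $W$, and at least $\kappa m$ active parameters. Suppose that some algorithm with a program of at most $L$ bits, given the hint $\alpha$, achieves $\gamma$ on $C$ in time $t$ and space $m$. Then, from any start, UAnneal$(n,W,\alpha)$ visits a configuration of cost at most $\gamma$ within*
$$t\cdot2^{O(L^3)}$$
*moves, with probability at least $1-2^{-n}$.*

Any fixed algorithm meets the condition on its program once $n$ is large. The proof rests on the following lemma.

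**Lemma 3.2.** *Assume the hypotheses of Theorem 3.1, and that more than $L^3$ parameters are active. With suitable advice, a controller halts within $t\,2^{O(L^2)}$ steps at a configuration whose cost can be made at most $\gamma$ by changing only $F'$.*

### 3.2. The controller

**Proof of Lemma 3.2.** Let $A$ be the algorithm and $n'$ the number of active parameters. Taking $\kappa$ large makes $n$, and hence $L$, as large as we need. The advice and the hint are built into the transition function, so they occupy no state. In speaking of the current configuration $x$ we regard all registers as holding 0. No reading depends on them.

*Step 1: reading the table.* Let $v\notin F'$, so that $N[v]$ avoids $F$. By (1), another parameter $u$ is a neighbor of $v$ exactly when $\Delta_v$ depends on $x_u$. The controller tests this by comparing $\Delta_v(x\oplus U)$ with $\Delta_v(x\oplus U\oplus u)$ for all sets $U$ of at most $d$ parameters outside $F$. It then tabulates $\Delta_v$ over $N[v]$, which gives $\hat C_x(S)$ for every $S\ni v$. It undoes all these flips.

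The coefficients with $S\subseteq F'$ are in the advice. They stay valid, because the controller will make no lasting change to $F'$. Thus any entry of the table of $C_x$, and any adjacency in $G_C$, is available in $2^{O(L)}$ steps with $O(L)$ bits of state.

*Step 2: making a tape.* Call an active parameter *eligible* if its distance from $F$ is at least 4. At least $n'-O(L^2)\ge n'/2$ parameters are eligible. Let $\rho=O(1)$ bound the size of a ball of radius 3, and let $p$ be the power of two in $(1/(4\rho),1/(2\rho)]$.

The seed defines an affine hash function over the field of order $2^L$. Use it to mark the parameters pairwise independently, each with probability $p$. Let $Q$ consist of the marked eligible parameters with no other marked parameter within distance 3. For a random seed,
$$\mathbb E|Q|\ge\frac{n'}2\,(p-\rho p^2)\ge\frac{n'}{16\rho}.$$
Choose a seed attaining this bound. By Step 1 the controller can recognize the members of $Q$, and it finds the $j$th member by counting.

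For each $q\in Q$ it sets the neighbors of $q$ so that the gap is nonzero, which is possible because $q$ is active. Then $q$ serves as a tape cell, holding 1 when $\Delta_q<0$. Each cell can be read and written without affecting the others. Since $n'\ge\max(\kappa m,L^3)$, there is room for the $m+O(L^2)$ bits used below.

Let $\bar x$ be the current configuration with all cells set to 0. The table of $C_{\bar x}$ is also available: negate the coefficients of those clauses that contain a cell holding 1.

*Step 3: fixing a target.* The tape is too short to hold the output of $A$, so output bits must be recomputed when needed. But writing part of the answer changes $\bar x$, and on the new shift $A$ might choose a different answer. We therefore run $A$ on a canonical shift.

Regard the clauses as vectors over $\mathbb F_2$. Let $\mathcal B$ be the basis of their span chosen greedily in lexicographic order, and put
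$$Z=\{z:\chi_B(z)=\operatorname{sgn}\hat C(B)\text{ for all }B\in\mathcal B\}.$$
This set is nonempty, since $\mathcal B$ is independent. All $z\in Z$ give the same shift $C^*=C_z$, since $\mathcal B$ spans the clauses. Let $y$ be the output of $A$ on $C^*$, and let $Y=\{z\oplus y:z\in Z\}$. Every point of $Y$ has cost $C^*(y)\le\gamma$, and $Y$ does not depend on the current configuration.

If a clause $S$ is the sum of $B_1,\dots,B_k\in\mathcal B$, then
$$\widehat{C^*}(S)=\hat C_{\bar x}(S)\prod_{j=1}^k\operatorname{sgn}\hat C_{\bar x}(B_j).\tag{2}$$
Moreover, $\bar x\oplus e\in Y$ if and only if
$$\chi_B(e)=\chi_B(y)\operatorname{sgn}\hat C_{\bar x}(B)\quad\text{for all }B\in\mathcal B.\tag{3}$$
So some point of $Y$ agrees with $\bar x$ on a given set of parameters exactly when the linear system (3) has a solution $e$ vanishing on that set.

The rank over $\mathbb F_2$ of a matrix of size $n^{O(1)}$ can be computed in space $O(\log^2n)$ [18, 3], and hence in time $2^{O(\log^2n)}$. Each of the following questions is a comparison of two ranks:

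- whether a clause belongs to $\mathcal B$;
- whether a given $B\in\mathcal B$ occurs in the expansion of a clause;
- whether a linear system is solvable.

The controller does these computations on its tape, recomputing each matrix entry on request. It obtains a bit of $y$ by running $A$ afresh, and supplies the input symbols of $A$ by (2). The calls nest to constant depth, and $A$ occurs only once in any chain of calls. One agreement test therefore takes $m+O(L^2)$ cells and $t\,2^{O(L^2)}$ steps.

*Step 4: writing the answer.* Let $P$ consist of the parameters outside $F'$ and outside every $N[q]$, $q\in Q$. The controller goes through $P$ in order. It maintains the property that some point of $Y$ agrees with $\bar x$ on the parameters already treated. At $v$ it tests whether such a point also agrees at $v$, and flips $v$ if none does. These flips do not affect the cells. At the end, some $y^*\in Y$ agrees with the configuration on $P$.

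The tape is now no longer needed. For each $q\in Q$ the controller minimizes the cost over $N[q]$ by exhaustive search, holding everything else fixed. By the distance conditions of Step 2, every clause meeting $N[q]$ lies in $N[q]\cup P$. These clauses therefore contribute in total no more than they do at $y^*$. All other clauses lie in $P\cup F'$. Giving $F'$ its values from $y^*$ thus yields cost at most $C(y^*)\le\gamma$. □

### 3.3. Convergence

**Proof of Theorem 3.1.** If at most $L^3$ parameters are active, the first line of each trial produces a minimum with probability at least $2^{-L^3}$. The first phase then suffices.

Otherwise consider the first phase in which $2^i$ exceeds the step bound of Lemma 3.2. A halting machine never repeats a state, so we may assume $t\le2^{m+O(L)}$. Hence $2^i=2^{O(n)}$, and by Lemma 2.4 a trial with correct advice has no reading error with probability at least $1/2$. Its last line then visits a configuration of cost at most $\gamma$.

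Whatever has happened earlier, the advice of a trial is correct with probability $2^{-O(L^3)}$. For $c$ large enough, all trials of this phase fail with probability at most $2^{-n}$. The phases up to this one contain $t\,2^{O(L^3)}$ moves. □

## 4. Applications of universal annealing

### 4.1. Separable cost functions

**Corollary 4.1.** *Let $G$ be a $\sigma$-separable graph of bounded degree, and let $W\le2^{n^{\sigma/3}}$. There is a schedule of $2^{O(n^\sigma)}$ moves of size at most three, depending only on $G$ and $W$, that visits a minimum of every cost function of weight $W$ on $G$, from any start, with probability at least $1-2^{-n}$.*

**Proof.** Let the hint be a separator tree of $G$, whose nodes we call zones. We use the recursion underlying [19]. A clause is a clique, so its parameters lie along one path from the root. Charge the clause to its deepest zone.

Given the values in the ancestors of a zone, the minimum for its subtree is found by trying every assignment to the zone and recursing on the children. The zones along a path contain $O(n^\sigma)$ parameters, and each of the $O(\log n)$ levels needs $O(L)$ further bits. To print the value of $v$, descend from the root to the zone of $v$, fixing each zone to its first optimal assignment.

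This algorithm works for every shift, with $m=O(n^\sigma)$ and $t=2^{O(n^\sigma)}$. Also $L^3=O(n^\sigma)$, so Theorem 3.1 gives the bound when at least $\kappa m$ parameters are active. For the other case, begin the schedule with $n2^{\kappa m}$ uniformly random restarts. □

### 4.2. Parity equations

Satisfiable systems of parity equations are a standard example of glassy behavior in annealing [10].

**Corollary 4.2.** *Let $C$ count the violated equations of a satisfiable linear system over $\mathbb F_2$, with boundedly many unknowns per equation and equations per unknown. For large $n$, UAnneal with the empty hint visits a solution within $2^{O(\log^3n)}$ moves with probability at least $1-2^{-n}$.*

**Proof.** Every shift is again a satisfiable system, and its equations can be read from the signs in its table. Expressing the right-hand side in the first basis of columns gives a solution by rank comparisons, in space $m=O(\log^2n)$. Apply Theorem 3.1. If fewer than $\kappa m$ parameters are active, then at most $L^3$ are, and the first case of its proof applies. □

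### 4.3. A barrier to lower bounds

**Corollary 4.3.** *Fix $d$ and $W$. If $\mathrm{LOGSPACE}=\mathrm{NP}$, then for large $n$ UAnneal with the empty hint visits a minimum of every cost function of degree $d$ and weight $W$ within $2^{O(\log^3n)}$ moves, with probability at least $1-2^{-n}$.*

**Proof.** The hypothesis collapses the polynomial hierarchy to LOGSPACE. Each bit of the lexicographically first minimum can then be computed from the table in logarithmic space. Conclude as in Corollary 4.2. □

Thus a bound of the form $2^{n^\varepsilon}$, like those of [6], cannot be proved against all schedules of three-parameter moves on such functions without separating these classes. By Theorem 6.1 below, the same holds for two-parameter moves.

## 5. Two limits on fixed schedules

UAnneal flips distant parameters together, and it needs weights of limited precision. We show that neither feature can simply be dropped.

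### 5.1. Local moves

Single hot moves can visit all $2^n$ configurations. With local moves, no schedule improves on this by more than a constant factor in the exponent, even when the separators have constant size.

**Theorem 5.1.** *For every $\lambda\ge1$ there is a constant $c$ such that, for all large $n$, some cost function of weight $n^c$ on a disjoint union of paths, each with at most $\lambda+1$ vertices, has the following property. Suppose that each move of a schedule flips at most $\lambda$ parameters, all in one path. Then, from a uniformly random start, the schedule visits a minimum within $2^{n/c}$ moves with probability at most $2^{-n/c}$.*

We need the coin theorem of Brody and Verbin, whose exponent was sharpened by Steinberger.

**Lemma 5.2** [5, 22]. *For every $w$ there is an integer $k\ge1$ such that the following holds for large $n$. No read-once branching program of width $w$ and length at most $2^n$, reading independent $\pm1$ coins of common mean $n^{-k}$ or $-n^{-k}$, names the sign of the mean with probability at least $2/3$ in both cases.*

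**Proof of Theorem 5.1.** Take $w=2^{\lambda+1}$, $\eta=n^{-k}$ and $\Lambda=2n/\eta$. On a path with $\lambda+1$ parameters define
$$C^\pm(x)=\Lambda\sum_{j=1}^{\lambda}2^j[x_j\ne x_{j+1}]\pm x_1.$$
The instance consists of $\lfloor n/(\lambda+1)\rfloor$ copies of $C^+$, whose only minimum is $\mathbf 0$. We may assume that the schedule is deterministic. We claim that at any fixed time up to $2^n$, a given copy is at $\mathbf0$ with probability at most $0.9$.

A move flips a nonempty proper subset of the path. It therefore changes the first term of $C^\pm$ by some $D$ with $|D|\ge2\Lambda$. Let $\beta=1/T$. If $D<0$, the move is accepted under both functions. If $D>0$ and $\beta>\eta$, it is accepted with probability at most $e^{-2n}$. Treating all moves of the latter kind as rejected changes the law of the process by $o(1)$.

If $D>0$ and $\beta\le\eta$, write the acceptance probabilities under $C^\pm$ as $p\pm\delta$. Then
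$$|\delta|\le p\tanh\beta\le\eta p,\qquad |\delta|\le(1-p)/D\le\eta(1-p).$$
The second bound holds because $(1-e^{-\beta u})/u$ is nonincreasing in $u>0$. So we can read a coin $\omega$ and accept with probability $p+\omega\delta/\eta\in[0,1]$. With coins of mean $\pm\eta$, this randomized branching program of width $w$ reproduces the process for $C^\pm$.

Complementing all parameters exchanges $C^+$ and $C^-$, up to a constant. If the claim failed, the rule "answer $+$ exactly when the state is $\mathbf0$" would err with probability at most $0.1+o(1)$ in each case. For some fixing of the internal randomness, including the start, the two errors would sum to less than $1/3$. This contradicts Lemma 5.2.

The copies evolve independently. They are all at $\mathbf0$ at a given time with probability at most $0.9^{\lfloor n/(\lambda+1)\rfloor}$. A union bound over time completes the proof. □

### 5.2. Unrestricted weights

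No bound on the weights is assumed in [19]. In that generality we can determine the best exponent for fixed schedules, and it is larger than $\sigma$.

**Theorem 5.3.** *Fix $0<\sigma<1$, put $r=n^{1/(2-\sigma)}$, and allow moves of any size.*

*(a) For each $\sigma$-separable $G$, some schedule of length $2^{O(r)}$ visits a minimum of every real cost function on $G$, from every start, with probability 1.*

*(b) There are $\varepsilon>0$ and, for all large $n$, $\sigma$-separable graphs $G$ of bounded degree, planar when $\sigma=1/2$, with the following property. For every schedule and start, there is a cost function of weight $2^{O(n)}$ on $G$ whose minimum is visited within $2^{\varepsilon r}$ moves with probability at most $2^{-\varepsilon r}$.*

The lower bound uses codes that meet the tradeoff of Bravyi, Poulin and Terhal [4]. Baspin [2] obtained such codes in Euclidean lattices by stretching the wires of a good code. We use the same device.

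**Lemma 5.4.** *There is a binary linear code on at most $n/2$ parameters with dimension $\Omega(r)$, distance $\Omega(r)$ and $O(n)$ checks, such that the following graph has bounded degree and is $\sigma$-separable: join parameters that share a check, and attach a new leaf to each parameter. For $\sigma=1/2$ this graph can be made planar.*

**Proof.** Take a code of length $M=\Theta(r^\sigma)$, with dimension and distance $\Omega(M)$, whose check matrix has bounded row and column weights [11]. Let $\ell=\lceil M^{1/\sigma-1}\rceil$. Replace each occurrence of a bit in a check by the far end of a path of $\ell$ new parameters, tied to that bit by equality checks.

The resulting block has size $\Theta(M\ell)=\Theta(r)$, dimension $\Omega(M)$ and distance $\Omega(r)$. Take $\Theta(n/r)$ disjoint blocks. The total dimension is $\Omega(nr^{\sigma-1})=\Omega(r)$.

To split a subgraph with $k$ vertices, it suffices to split its largest component, which lies in one block. The number of whole paths in that component is
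$$O(\min(k/\ell,M))\le O\big((k/\ell)^\sigma M^{1-\sigma}\big)=O(k^\sigma).$$
Delete one vertex from each. Every remaining component of this block is a tree apart from at most one clique of bounded size, so $O(1)$ further deletions suffice.

For $\sigma=1/2$, draw the original incidences in the plane with $O(M^2)=O(r)$ crossings, lengthening paths as needed. Where paths carrying $p$ and $q$ cross, insert the planar crossover $u=p\oplus q$, $p'=u\oplus q$, $q'=u\oplus p$ of [17]. Break long checks into chains of three-term checks by partial sums. The graph becomes planar and each block still has size $\Theta(r)$. The new parameters are linear functions of the old, so the dimension is unchanged and the distance does not fall. □

**Proof of Theorem 5.3.** (a) Split recursively until all pieces have at most $r$ vertices. For each $j\ge0$, the pieces with size in $(r(3/2)^j,r(3/2)^{j+1}]$ are disjoint. Summing over $j$ shows that $O(nr^{\sigma-1})=O(r)$ vertices are deleted.

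Run through all assignments to the deleted vertices by hot moves. For each assignment, optimize the pieces one at a time. A cold move made twice in succession has a net effect exactly when it strictly lowers the cost. So a pass of doubled cold moves through all subsets of a piece improves that piece unless it is already optimal, and $2^{\lceil r\rceil}$ passes suffice.

(b) Let $G$ be the graph of Lemma 5.4. For each parameter $v$ with leaf $v'$, add one of the checks $x_{v'}=x_v$ and $x_{v'}=0$, chosen by an independent fair coin. Pad to $n$ parameters with isolated ones, each checked to be 0. The resulting code $\Gamma$ has $2^{\Omega(r)}$ words.

A fixed nonempty set $S$ belongs to $\Gamma$ with probability at most $2^{-\Omega(r)}$. Indeed, its restriction to the original parameters must be a nonzero codeword, and the coin of each parameter in that codeword is then forced.

Number the checks $1,2,\dots$. Choose $z$ uniformly, put $\Lambda=4^n$, and define
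$$C^0(x)=\Lambda\sum_j2^j[x\oplus z\text{ violates check }j],\qquad C(x)=C^0(x)+|x\oplus z|.$$
The only minimum of $C$ is $z$.

Fix the first $\tau$ moves. With probability at least $1-\tau2^{-\Omega(r)}$, none of them lies in $\Gamma$. Each then changes $C^0$ by at least $2\Lambda$ in absolute value. At inverse temperature $\beta$, its acceptance probabilities under $C$ and $C^0$ differ by at most $n\beta e^{-\beta\Lambda}\le n/\Lambda$, and for cold moves they agree.

Given $\Gamma$, the process for $C^0$ depends on $z$ only through the coset $z\oplus\Gamma$. At any given time it therefore equals $z$ with probability at most $1/|\Gamma|$. Hence the process for $C$ visits $z$ within $\tau$ moves with probability at most
$$\tau2^{-\Omega(r)}+\tau n/\Lambda+(\tau+1)/|\Gamma|.$$
Take $\tau=2^{\varepsilon r}$ with $\varepsilon$ small. Averaging over the schedule and the random instance gives the required cost function. □

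## 6. Extensions and conclusions

The universality theorem also holds for two other common forms of annealing.

**Case 1: moves of two parameters.** Here the difficulty is that pair moves on equal registers provide no evident way to copy a bit. We copy through an interaction of the cost function itself.

**Theorem 6.1.** *For constant $W$, Theorem 3.1 holds for a schedule whose moves have size at most two, with the bound $t^{O(1)}2^{O(L^3)}$.*

**Proof.** In Lemma 2.1, one of the first $W$ blocks has constant $h$. So all registers can be given gap exactly $H$. A cold move on two of them acts as
$$(a,b)\mapsto(\bar a\wedge b,\ a\wedge\bar b).$$
With reset and negation, this transfers a bit and computes AND, OR and XOR, consuming the inputs. These operations suffice for Lemma 2.3(a). It remains to copy a bit.

Suppose first that no parameter outside $F'$ lies in two clauses. Once $F'$ has its values from a minimum, one cold move on each remaining parameter reaches a minimum. We cover this case by appending to each trial such a sweep for every assignment to $F'$.

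Otherwise take $w\notin F'$ lying in two clauses, and $u$ lying in exactly one of those two. The set $N[w]$ avoids $F$, so Lemma 2.3(a) applies to $u$, and $|\Delta_w|\le H$. Reserve $N[w]$ by adding it to $F$, enlarge $F'$ accordingly, and include $u$ and $w$ in the advice. By (1),
$$\Delta_w=\chi_w(f+\chi_ug),$$
where $f$ and $g$ are functions of the other neighbors of $w$, neither identically zero.

For an integer $\theta\in[-1,H]$, define Test$(\theta)$ as $\lceil e^{\beta(H+\theta+1/2)}\rceil$ repetitions of the following: reset the driver $a$, make the move $\{a,w\}$ at temperature $1/\beta$, and OR the driver into an initially clear result register. Each such move is accepted with probability $e^{-\beta(H+\Delta_w)}$. So, except with probability $O(e^{-\beta/2})$:

- the result is 1 exactly when $\Delta_w\le\theta$ initially;
- if the result is 0, then $w$ is untouched;
- if the result is 1 and $\theta=-1$, then $w$ is flipped exactly once.

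Let $\xi$ be the bit to be copied.

Suppose that $fg\ne0$ at some point. There $|f+g|\ne|f-g|$. Set $N[w]$ at the start of the trial so that $\Delta_w=g_0>0$ and flipping $u$ gives gap $g_1<g_0$. Flip $u$ under the control of $\xi$. Three runs of Test$(g_1)$ now each return $\xi$. Spend one copy to restore $u$, and restore $w$ by a cold move.

Suppose instead that $fg$ vanishes identically. The other neighbors then have a setting I with $f=0\ne g$ and a setting II with $g=0\ne f$. Start in I with $\Delta_w>0$, and flip $u$ under the control of $\xi$. Test$(-1)$ returns $\xi$ and flips $w$ if $\xi=1$. Pass to II by hot moves, also flipping $w$ if that is needed to make $\Delta_w>0$ in the case $\xi=0$. In II the sign of $\Delta_w$ ignores $u$. So a second Test$(-1)$ returns $\xi$ and undoes the conditional flip of $w$. Undo the hot moves. Repeat these two tests to obtain four copies, and spend one to restore $u$.

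A trial of phase $i$ contains $J=2^{i+O(L)}$ tests. Take $e^{\beta/2}$ to be a large constant multiple of $J$. Then all tests succeed with probability at least $3/4$, and each has length $J^{O(1)}$. The rest of the proof is unchanged. □

**Case 2: the heat-bath rule.** A hot Metropolis move flips a parameter with certainty, which thermalization cannot do. Under the heat-bath rule a move is accepted with probability $1/(1+e^{\Delta_S/T})$, so it merely equilibrates the pair $\{x,x\oplus S\}$.

**Theorem 6.2.** *Under the heat-bath rule, Theorem 3.1 holds, with the same bound, for a schedule whose moves have size at most seven.*

**Proof.** The gaps lie in $(3H/4,H]$. Hence a cold move on one, three, five or seven registers is accepted exactly when most of them hold 1. This gives reset and AND as before.

Given registers $a,e,e'$, reset six more registers $b_1,b_2,b_3,f_1,f_2,f_3$. Then make these three moves:

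1. a hot move on $\{f_1,f_2,f_3\}$;
2. a cold move on $\{a,b_1,b_2,b_3,f_1,f_2,f_3\}$;
3. a cold move on $\{b_1,b_2,b_3,e,e'\}$.

If $a$ holds 1 and the hot move is accepted, then $a$ is cleared and both $e$ and $e'$ are negated. Otherwise these three registers are unchanged. The hot move is accepted with probability $1/2$. So $n^2$ repetitions, each with fresh resets, add $a$ modulo 2 to both $e$ and $e'$, with error at most $2^{-n^2}$.

This gives copying and XOR. It also gives negation, if one register is kept at 1. A trial of the relevant phase uses $2^{O(n)}$ gates, so their errors are negligible.

To flip $v$ under control, copy the control bit into two registers and make a cold move on them and $v$. Their total gap exceeds $H$, so they decide the outcome. Reading works as before, since the probabilities $1/(1+e^{(H+\Delta_v)/(2W)})$ are $\Omega(1/W)$ apart.

Finally, begin each trial with one hot move on every parameter, and end it with one hot move on every member of $F'$. These replace the deterministic flips. They produce the required initial values on $F$, including the register kept at 1, and the required final values on $F'$, with probability $2^{-O(L^2)}$. The number of trials absorbs this factor. □

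In summary, the separator bound proposed in [19] can be reached with no supervisor at all, for bounded degree and moderate integer weights. It is one instance of a general fact: on such functions a fixed schedule can run small-space algorithms. We do not know whether the quasi-polynomial overhead can be made polynomial, or whether the bound on the degree can be removed.
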